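# Minimax Model Checking for One Equation of a Large Ordinary Differential Equations System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $p$ ordinary differential equations is observed with noise at $n$ random times, and one equation is to be checked while the others are left unspecified. Liu, Fang and Zhu gave tests for fixed $p$ and left large $p$ open. We study the case in which the equation is linear with an unknown coefficient vector in the unit ball, each component lies in a known Sobolev ball of order $s>1$, and the errors are independent Gaussian with known variance. For the gradient matching distance and every $p$, the minimax separation rate is, up to constants and truncation at one,
$$n^{-\frac{2s-2}{4s+1}}+\frac1{\log n}\Big(\frac{p^{2s+1}}{n^{4s}\log n}\Big)^{\frac1{8s+2}}.$$
For $s=3$, apart from logarithmic factors that we determine, the dimension costs nothing up to $p=n^{4/7}$, and uniformly consistent checking is possible up to $p=n^{12/7}$ and no further. The lower bound in $p$ holds even if the checked component is a straight line observed without noise. For the integral matching distance, uniformly consistent checking is possible exactly when $p=o(n^2)$.

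## 1 Introduction

Ordinary differential equations (ODEs) describe gene networks, food webs and neural circuits, often with more components than observation times. Such a system has the form
$$X'(t)=g(t),\qquad X=(X_1,\dots,X_p)^{\mathrm T},\quad t\in[0,1],$$
and the data are
$$Y_i=X(t_i)+\epsilon_i,\qquad i=1,\dots,n.$$
To locate a modelling error, one must check a single equation without trusting the others.

Liu et al. (2020) introduced integral matching and gradient matching tests for this purpose. Their theory allows nonlinear equations and non-Gaussian errors, and keeps $p$ fixed. Their conclusion raises two questions that we address: how much power is lost because the equations share an unknown trajectory, and what can be done when $p$ is large. We consider the linear equation
$$X_1'(t)=\theta^{\mathrm T}X(t),\qquad \textstyle\sum_j\theta_j^2\le1, \tag{1.1}$$
with no sparsity assumption.

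Related work falls into two classes. The first concerns ODEs. Hooker and Ellner (2015) give diagnostics for the source of a lack of fit, and Chen et al. (2017) estimate large systems under sparsity. We know of no earlier minimax result for checking an equation when $p$ grows.

The second class concerns minimax theory. Ingster et al. (2012) treat detection in inverse problems, which is the origin of the first term of our rate. Marteau and Sapatinas (2017) allow an operator with noisy singular values but known singular vectors. Blanchard et al. (2018) test membership of a known convex set, whereas (1.1) places $X_1'$ in an ellipsoid that is itself observed with noise.

Two papers are closest to ours. Thépaut and Verzelen (2021) find the scale $(pm)^{1/4}$ for the Schatten norms of a noisy $p\times m$ matrix. For non-even norms they obtain a logarithmic gain when the operator norm is of that order. Kong and Valiant (2018) use polynomial approximation to estimate the residual variance of a regression with independent rows and bounded coefficients. In our problem the target depends on the singular vectors, the singular values may be large, and the curves have infinitely many coefficients.

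We find the rate up to constants, including its logarithms. The lower bound uses moment matching in the manner of Lepski et al. (1999), with a prior designed to make the posterior Gaussian. The upper bound estimates a damped resolvent and removes the damping by analytic continuation.

Section 2 constructs the gradient matching-based test. Section 3 shows that its rate cannot be improved, and Section 4 treats integral matching. Section 5 concludes. All proofs are in the supplementary material after the references.

## 2 Gradient matching-based test

### 2.1 The hypotheses and test statistic

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2[0,1]$ norm of a function or the operator norm of a matrix. The assumptions are as follows.

**(A1)** The $t_i$ are i.i.d. on $[0,1]$ with a density taking values in $[1/\kappa,\kappa]$. The $\epsilon_i$ are i.i.d. $N(0,\sigma^2I_p)$ and independent of the design.

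**(A2)** Each component has Sobolev norm $\|X_j\|_{H^s}\le L$, where $s>1$.

The positive constants $s,L,\sigma,\kappa$ are fixed and known. Define the gradient matching distance and the hypotheses by
$$d(X)=\min_{|\theta|\le1}\|X_1'-\theta^{\mathrm T}X\|,\qquad H_0:d(X)=0,\qquad H_1(\rho):d(X)\ge\rho .$$

Let $\mathcal R(\rho)$ be the infimum, over randomized tests, of the sum of the two maximal error probabilities under (A2). An empty alternative contributes zero. We call $\rho^*$ the *minimax rate* if for each $\alpha\in(0,1)$ there are $c,C>0$ with $\mathcal R(c\rho^*)\ge1-\alpha$ and $\mathcal R(C\rho^*)\le\alpha$ for large $n$. *Uniformly consistent checking* means that $\mathcal R(\rho)\to0$ for every fixed $\rho>0$.

Put $\ell=\log n$ and
$$r_n=n^{-\frac{2s-2}{4s+1}},\qquad r_{n,p}=\frac1\ell\Big(\frac{p^{2s+1}}{n^{4s}\ell}\Big)^{\frac1{8s+2}},\qquad \rho_n=r_n+r_{n,p}.$$
In constructing the test we may suppose that
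$$n^{4/(2s+1)}\le p\le n^2. \tag{2.1}$$
A smaller system can be padded with zero components and simulated noise, which changes neither $d(X)$ nor the order of $\rho_n$. For $p>n^2$ we have $\rho_n\to\infty$, so the alternative is eventually empty. Set
$$m_1=\lceil n^{\frac2{4s+1}}\rceil,\quad m_0=\lceil(n^2p/\ell^2)^{\frac1{4s+1}}\rceil,\quad m=\lceil\ell^2m_0\rceil,\quad \eta=\sqrt{pm_0},\quad \tau^2=6\kappa\sigma^2/n.$$

*Smoothing.* Let $V_k$ be the span of the first $k$ elements of the wavelet basis $(\varphi_j)$ in Supplement B. With half of the sample, fit every component by least squares on $V_m$. With the other half, fit $X_1$ on $V_{m_1}$, differentiate, and project on $V_{m_1}$. Dividing the coefficients by $\tau$ and adding artificial noise gives, conditionally on the design,
$$\hat B=B+Z,\qquad U_1=u+\nu\xi_1,\qquad U_2=u+\nu\xi_2 . \tag{2.2}$$
Here $B\in\mathbb R^{p\times m}$ represents the curves. The vector $u$ represents $X_1'$ and lies in the span $\mathcal E$ of the first $m_1$ coordinates of $\mathbb R^m$. The variables $Z,\xi_1,\xi_2$ are independent standard Gaussian on $\mathbb R^{p\times m}$, $\mathcal E$ and $\mathcal E$, and $\nu=O(m_1)$. The counterpart of $d(X)$ is
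$$d_B(u)=\min_{|\theta|\le1}|u-B^{\mathrm T}\theta| .$$

*Matching.* We look for a matrix whose distance function on $\mathcal E$ is close to that of $B$. Draw an independent copy $Z^\circ$ of $Z$ and put
$$\hat G=(\hat B+\mathrm iZ^\circ)^{\mathrm T}(\hat B+\mathrm iZ^\circ),$$
with no complex conjugation. Removing bias by imaginary noise is a device of Stefanski (1989). Let $W$ be diagonal with entries $w_k=\max(1,k/m_0)^2$, and define
$$F_B(v;\lambda,z)=v^{\mathrm T}(B^{\mathrm T}B+\lambda W^z)^{-1}v .$$
Let $c_0=1/\{(2s+1)(4s+1)\}$ and let $C_1$ be a large constant. Call a real $p\times m$ matrix $B_1$ *compatible* if the following hold.

- **(C1)** $\sum_{k>m_0}w_k|(B_1)_{\cdot k}|^2<C_1\ell\eta$.
- **(C2)** $\big|v^{\mathrm T}\hat Gv-|B_1v|^2\big|<10\sqrt m\,|B_1v|+C_1\ell^4\eta$ for all unit $v\in\mathbb R^m$.
- **(C3)** For all unit $v\in\mathcal E$, $z\in[1,2]$ and $\lambda\in[C_1\eta,\ell^5\eta]$, the matrix $\hat G+\lambda W^z$ is invertible and
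$$\big|v^{\mathrm T}(\hat G+\lambda W^z)^{-1}v-F_{B_1}(v;\lambda,z)\big|<n^{-c_0}F_{B_1}(v;\lambda,z).$$

The compatible matrices form an open set. Let $\check B$ be the first one in a fixed enumeration of the rational matrices, or zero if there is none. The test statistic is
$$T_n^G=\tau^2\sup_{\lambda>0}\lambda\big\{U_1^{\mathrm T}(\check B^{\mathrm T}\check B+\lambda I)^{-1}U_2-1\big\}.$$

### 2.2 Asymptotic properties

Fix $\alpha\in(0,1)$. Constants may depend on $\alpha,s,L,\sigma,\kappa$, but not on $n$, $p$ or $X$. In Lemmas 1–4 we assume (A1), (A2) and (2.1), and take first $C_1$ and then $n$ sufficiently large. The first two lemmas justify the two steps above.

**Lemma 1.** *On an event of probability at least $1-\alpha$ that depends only on the design, (2.2) holds, $B$ satisfies (C1), and $|\tau d_B(u)-d(X)|\le C\rho_n$.*

**Lemma 2.** *In (2.2), a matrix $B$ satisfying (C1) is compatible with probability $1-o(1)$, uniformly in $B$.*

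The main step is deterministic. Condition (C3) controls the resolvent only for $\lambda\ge C_1\eta$, and only with damped high frequencies. Nevertheless, compatibility determines squared distances down to $\eta/\ell^2$.

**Lemma 3.** *If $B_1$ and $B_2$ are compatible, then $d_{B_2}(v)\le2d_{B_1}(v)+C\sqrt\eta/\ell$ for all $v\in\mathcal E$.*

It remains to account for the noise in the derivative.

**Lemma 4.** *Conditionally on $\check B$ in (2.2), with probability at least $1-\alpha$,*
$$\tfrac12d_{\check B}^2(u)-C\nu^2\sqrt{m_1}\le\tau^{-2}T_n^G\le\tfrac32d_{\check B}^2(u)+C\nu^2\sqrt{m_1}.$$

Together these lemmas give the size and power of the test.

**Theorem 2.1.** *Given (A1) and (A2), there are constants $C_1,C_2,C_3$ such that the following holds for all large $n$ and all $p\le n^2$. The test that rejects when $T_n^G>C_2\rho_n^2$ has size at most $\alpha$, and has power at least $1-\alpha$ whenever $d(X)\ge C_3\rho_n$.*

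With three derivatives, the gradient matching test of Liu et al. (2020, Theorem 5.3) detects local alternatives of size $\delta_n\asymp n^{-1/4}h$. Its conditions require $h_1^2+n^{-1/2}h_1^{-3/2}\log n=o(\delta_n)$ for a second bandwidth $h_1$, which forces $\delta_n\gg n^{-2/7}$. In our setting with $s=3$, Theorem 2.1 gives $n^{-4/13}$ uniformly over the alternatives, for all $p\le n^{4/7}$.

**Remark 1.** We do not claim that $\check B$ can be found quickly. The explicit choice $\check B=(\hat B^{\mathrm T}\hat B-pI)_+^{1/2}$, where $+$ denotes the positive part, gives Theorem 2.1 with $\rho_n$ replaced by $r_n+\ell^{3/2}r_{n,p}$.

## 3 Particularity of checking large ODE systems

### 3.1 Hidden signals

A signal spread thinly over many components can be invisible in the data and still explain $X_1'$. The next lemma hides about $2\log m$ such signals. One vector is explained by them exactly, another has a fixed share of its length unexplained, and the two cannot be told apart.

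**Lemma 5.** *Let $m\to\infty$ and $m^2\le q\le m^{O(1)}$, and put $\omega=(qm)^{1/4}/\log m$. There are a random $q\times m$ matrix $B$ and random vectors $u_0,u_1\in\mathbb R^m$ with the following properties.*

1. *If $Z$ is an independent standard Gaussian matrix, the total variation distance between $(B+Z,u_0)$ and $(B+Z,u_1)$ tends to zero.*
2. *With probability tending to one,*
$$d_B(u_0)=0,\quad d_B(u_1)\ge c\omega,\quad |u_0|+|u_1|\le C\omega,\quad \max_j|B_{j\cdot}|^2\le C\sqrt{m/q}\,\log m .$$

Turning the rows of $B$ into curves gives the lower bound.

**Theorem 3.1.** *Given (A1), (A2) and $\alpha\in(0,1)$, there is $c>0$ such that for all large $n$ and all $p\ge1$,*
$$\mathcal R\big(c\min(1,\rho_n)\big)\ge1-\alpha .$$
*If $r_{n,p}\ge r_n$, this remains true when $X_1$ is an affine function of $t$ that is revealed without noise.*

**Corollary 3.1.** *Given (A1) and (A2), the minimax rate is $\min(1,\rho_n)$. It has the fixed-dimensional order $r_n$ if and only if*
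$$p^{2s+1}=O\big(n^4(\log n)^{8s+3}\big).$$
*Uniformly consistent checking is possible if and only if*
$$p^{2s+1}=o\big(n^{4s}(\log n)^{8s+3}\big).$$

Since $4s>2s+1$, an equation can be checked with polynomially more unknown coefficients than observation times.

### 3.2 Local alternatives

The dimension also limits the power against a single direction. Let $X^\delta(t)=(\delta(t-\frac12),0,\dots,0)^{\mathrm T}$. This adds the constant $\delta$ to equation (1.1) with $\theta=0$, and $d(X^\delta)=\delta$.

**Theorem 3.2.** *Given (A1) and (A2), let $p\ge2$ and $0<\delta\le c(s,L)$. Every test of $H_0$ with size at most $\alpha$ has power at $X^\delta$ at most*
$$\alpha+\tfrac12\Big[\exp\Big\{\frac{n^2\delta^4}{2\sigma^4(p-1)}\Big\}-1\Big]^{1/2}.$$

The integral matching test of Liu et al. (2020, Theorem 4.3) has nontrivial power at $\delta_n=n^{-1/2}h^{-1/4}$. No test with uniformly controlled size can retain this property once $ph\to\infty$.

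## 4 Integral matching-based test

### 4.1 The hypotheses and test statistic

Write $f^c=f-\int_0^1f$, and let $\mathcal If$ be the primitive of $f$ with mean zero. With an unknown initial value, the integral matching distance is
$$d_I(X)=\min_{|\theta|\le1}\|X_1^c-\theta^{\mathrm T}\mathcal IX\| .$$
The null hypothesis is unchanged, and the alternative is now $d_I(X)\ge\rho$.

Form $\hat B$ as in Section 2, but with $m=\lceil(np)^{1/(2s+1)}\rceil$, and let $\hat X_1$ be the least squares fit on $V_m$. For $e\in L^2[0,1]$ put $\Phi e=(\langle\mathcal I\varphi_k,e\rangle)_{k\le m}$. Define
$$T_n^I=\sup_{\|e\|\le1}\Big\{\langle e,\hat X_1^c\rangle-\tau\big(|\hat B\Phi e|^2-p|\Phi e|^2\big)_+^{1/2}\Big\}.$$

### 4.2 Asymptotic properties

**Theorem 4.1.** *Given (A1) and (A2), the following hold for the distance $d_I$.*

1. *If $n^{2/(2s-1)}\le p\le n^2$, then $T_n^I-d_I(X)=O_P(p^{1/4}n^{-1/2})$ uniformly in $X$, and the minimax rate is $p^{1/4}n^{-1/2}$.*
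2. *Uniformly consistent checking is possible if and only if $p=o(n^2)$.*

The two distances thus define the same null hypothesis but allow different dimensions. For $s=3$ and $p=\lceil n^{1.8}\rceil$, uniformly consistent checking is possible for $d_I$ and impossible for $d$.

## 5 Conclusion

For a linear equation in Gaussian noise, we have determined the cost of unknown companion trajectories in every dimension under gradient matching. We have also found the largest dimension that each matching criterion allows.

Three issues remain. First, our upper bounds use the noise level and the smoothness, and their critical values are not calibrated for small samples. Second, nonlinear equations and other parameter sets may have other rates. Third, we have not determined the integral matching rate for $p<n^{2/(2s-1)}$.

---

# Supplementary Material

## A Remark on notation

The constants $c,C>0$ may change between lines, and auxiliary symbols are local to each proof. The Frobenius or Hilbert–Schmidt norm is $\|\cdot\|_F$. Under (2.1) and for large $n$, the parameters of Section 2 satisfy
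$$m\le\min(\sqrt p,n^{4/5}),\qquad m_1/m_0\le n^{-3c_0},\qquad m\ell^2/\eta\to0, \tag{A.1}$$
$$npm_0^{-2s}\asymp\ell\eta,\qquad \tau\sqrt\eta/\ell\asymp r_{n,p},\qquad \tau m_1^{5/4}\asymp m_1^{1-s}\asymp r_n. \tag{A.2}$$
The first bound uses $n^2p\le\min(p^{(2s+3)/2},n^4)$ and $s>1$. The others follow by substitution.

## B Preliminary lemmas

We use four known facts.

**(F1)** There is an orthonormal basis $(\varphi_k)$ of $L^2[0,1]$ with $\|f\|_{H^a}^2\asymp\sum_kk^{2a}\langle f,\varphi_k\rangle^2$ for each $a\in[0,s]$, and with $\sup_t\sum_{j\le k}\varphi_j^2(t)\le Ck$. For large $k$, the space $V_k$ contains the affine functions (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3). We write $P_k$ for the projection on $V_k$.

**(F2)** For $k\le n^{1-c}$, the empirical Gram matrix of $\varphi_1,\dots,\varphi_k$, on the sample or on half of it, has its eigenvalues in $[1/(2\kappa),2\kappa]$ with probability at least $1-2ke^{-cn/k}\to1$. This follows from (F1) and the matrix Chernoff bound (Tropp, 2012).

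**(F3)** For $q\ge k$, the singular values of a standard Gaussian $q\times k$ matrix lie within $\sqrt k+t$ of $\sqrt q$ with probability at least $1-2e^{-ct^2}$. With the same probability, a 1-Lipschitz function of a standard Gaussian vector is within $t$ of its mean. The sphere of $\mathbb R^k$ has a net of at most $9^k$ points such that $\|M\|\le2\max_a|a^{\mathrm T}Ma|$, with $a$ in the net, for all real symmetric $M$ (Vershynin, 2018).

**(F4)** If $x_1,\dots,x_p$ are i.i.d. $N(0,\Sigma)$ with $\|\Sigma\|=1$ and $\operatorname{tr}\Sigma\le k\le p$, then $\|\sum_j(x_jx_j^{\mathrm T}-\Sigma)\|\le C\sqrt{pk}$ with probability at least $1-e^{-k}$ (Koltchinskii and Lounici, 2017).

We also use the elementary implication, for $b,\varepsilon\ge0$,
$$|y-b^2|\le2\varepsilon b+\varepsilon^2\quad\Longrightarrow\quad y\ge-2\varepsilon^2\ \text{ and }\ \big|\sqrt{y_+}-b\big|\le3\varepsilon. \tag{B.1}$$

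**Lemma 6.** *Let $G=B^{\mathrm T}B$ and $d=d_B(u)$, and let $R_*=u-B^{\mathrm T}\theta_*$ be the optimal residual. Put $\lambda_*=|BR_*|$, $R_\lambda=\lambda(G+\lambda I)^{-1}u$ and $\psi(\lambda)=u^{\mathrm T}R_\lambda-\lambda$. Then $u^{\mathrm T}R_*=d^2+\lambda_*$ and*
$$\psi(\lambda)\le d^2-|R_\lambda-R_*|^2\quad(\lambda>0),\qquad \psi(\lambda)\ge d^2-(\lambda-\lambda_*)\quad(\lambda>\lambda_*).$$
*In particular $\sup_\lambda\psi(\lambda)=d^2$.*

*Proof.* The quadratic $\mathcal L_\lambda(\theta)=|u-B^{\mathrm T}\theta|^2+\lambda(|\theta|^2-1)$ has minimum $\psi(\lambda)$, attained with residual $R_\lambda$. Expanding about its minimizer gives
$$d^2\ge\mathcal L_\lambda(\theta_*)\ge\psi(\lambda)+|R_\lambda-R_*|^2.$$
The Kuhn–Tucker conditions give $BR_*=\mu\theta_*$ with $\mu\ge0$ and $\mu(|\theta_*|-1)=0$. Hence $\mu=\lambda_*$, $u^{\mathrm T}R_*=d^2+\lambda_*$ and $\min\mathcal L_{\lambda_*}=d^2$. Finally, $\mathcal L_\lambda\ge\mathcal L_{\lambda_*}-(\lambda-\lambda_*)$ for $\lambda>\lambda_*$. ∎

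**Lemma 7.** *There is an absolute $\gamma\in(0,1)$ with the following property. Let $-1\le b\le\frac12$ and $b<x\le1$. If $f$ is holomorphic with $|f|\le1$ on $\operatorname{Re}\zeta>b$, and $|f|\le\varepsilon<1$ on $[1,2]$, then $|f(x)|\le\varepsilon^{\gamma(x-b)}$.*

*Proof.* In the half-plane $\operatorname{Re}\zeta>\frac12$ slit along $[1,2]$, the harmonic measure of the slit is at least an absolute $\gamma_0>0$ on the disc $|\zeta-\frac32|\le\frac12$. The two-constants theorem (Ransford, 1995, Section 4.3) therefore gives $|f|\le\varepsilon^{\gamma_0}$ on this disc.

The function
$$\chi(\zeta)=\log\big|(\zeta-2b+\tfrac32)/(\zeta-\tfrac32)\big|$$
is harmonic on the part of $\operatorname{Re}\zeta>b$ outside the disc. It vanishes on $\operatorname{Re}\zeta=b$ and at infinity, and is at most $\log11$ on the circle. By the maximum principle, $\log|f|\le\gamma_0\chi\log\varepsilon/\log11$ on that region. Moreover $\chi(x)\ge\log\{1+\frac45(x-b)\}\ge c(x-b)$. ∎

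## C The results in Section 2

### C.1 Proof of Lemma 1

Work on the event $\mathcal D$ of (F2) for both half-samples. Outside $\mathcal D$ we set the test statistic to zero.

Let $\tilde X_j$ be the fit on $V_m$ that noiseless data would give, and let $\tau B_{j\cdot}$ be its coefficient vector. Given the design, the fitted coefficient vectors are independent and Gaussian, with means $\tau B_{j\cdot}$ and a known covariance at most $\tau^2I$. Adding independent Gaussian noise produces $\hat B$.

The function $\tilde X_j-P_mX_j$ is the empirical projection of $X_j-P_mX_j$. Hence
$$E\big[\|\tilde X_j-P_mX_j\|^21_{\mathcal D}\big]\le2\kappa^2\|X_j-P_mX_j\|^2\le Cm^{-2s}.$$
The same argument applies to the noiseless fit $\bar X_1$ on $V_{m_1}$. By Markov's inequality, with probability at least $1-\alpha$, the event $\mathcal D$ holds and
$$\textstyle\sum_j\|\tilde X_j-X_j\|^2\le Cpm^{-2s},\qquad\|\bar X_1-P_{m_1}X_1\|\le Cm_1^{-s}. \tag{C.1}$$

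By (F1), the map $D:f\mapsto P_{m_1}f'$ on $V_{m_1}$ has norm at most $Cm_1$. Let $\tau u$ be the coefficient vector of $D\bar X_1$, and put $\nu=\sqrt2\|D\|$. Adding noise to the differentiated fit gives $u+N(0,\nu^2I/2)$ on $\mathcal E$. Adding and subtracting an independent $N(0,\nu^2I/2)$ vector then gives $U_1$ and $U_2$.

By (F1) and (C.1), $\tau^2\sum_{k\le m}k^{2s}|B_{\cdot k}|^2\le Cp$. Since $w_k\le(k/m_0)^{2s}$ for $k>m_0$, (A.2) gives (C1).

Next,
$$\|D\bar X_1-X_1'\|\le\|(\bar X_1-P_{m_1}X_1)'\|+\|(P_{m_1}X_1-X_1)'\|+\|P_{m_1}X_1'-X_1'\|\le Cm_1^{1-s}.$$
Therefore $|\tau d_B(u)-d(X)|\le C(m_1^{1-s}+\sqrt p\,m^{-s})$. By (A.2), $m_1^{1-s}\asymp r_n$ and $pm^{-2s}\le C\ell^{1-4s}\eta/n\le Cr_{n,p}^2$. ∎

### C.2 Proof of Lemma 2

Put $N=Z+\mathrm iZ^\circ$ and $G=B^{\mathrm T}B$, and let $\Pi$ project on the column space of $B$. Then $\hat G-G=B^{\mathrm T}N+N^{\mathrm T}B+N^{\mathrm T}N$. Define
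$$\mathcal N=\big\{N:\ \|N\|\le5\sqrt p,\ \ \|\Pi N\|\le5\sqrt m,\ \ \|W^{-1/2}N^{\mathrm T}NW^{-1/2}\|\le C_0\eta\big\}.$$
The matrix $N^{\mathrm T}N$ is a combination, with coefficients $\pm1,\pm\mathrm i$, of the centred Gram matrices of $Z$, $Z^\circ$ and $(Z\pm Z^\circ)/\sqrt2$. Also $\operatorname{tr}W^{-1}\le2m_0$. Thus (F3) and (F4) give $P(\mathcal N)\to1$ for an absolute $C_0\ge1$.

Take $C_1\ge4C_0$. Since $\|W\|\le2\ell^4$, condition (C2) holds on $\mathcal N$.

For (C3), fix $\lambda$ and $z$ in the stated ranges. Put $A=G+\lambda W^z$ and $\Delta(N)=A^{-1/2}(\hat G-G)A^{-1/2}$. We have $\|BA^{-1/2}\|\le1$ and $A\succeq\lambda W$. Hence on $\mathcal N$, by (A.1),
$$\|\Delta(N)\|\le10\sqrt{m/\lambda}+C_0\eta/\lambda\le\tfrac12 .$$
For a real unit vector $a$, let $f(N)=a^{\mathrm T}\{(I+\Delta(N))^{-1}-I\}a$.

*Mean.* The set $\mathcal N$ is stable under $N\mapsto\zeta N$ for complex $|\zeta|\le1$. For $N\in\mathcal N$, the function $\zeta\mapsto f(\zeta N)$ is holomorphic near the closed unit disc and vanishes at zero. The law of $N$ is invariant under multiplication by $e^{\mathrm i\phi}$. Averaging over $\phi$ gives $E[f1_{\mathcal N}]=0$.

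*Concentration.* For $N_1,N_2\in\mathcal N$, the resolvent identity gives
$$|f(N_1)-f(N_2)|\le4\big(2\lambda^{-1/2}+10\sqrt p/\lambda\big)\|N_1-N_2\|\le Cm_0^{-1/2}\|N_1-N_2\|_F .$$
Extend the real and imaginary parts of $f$ to all matrices with the same Lipschitz constant, and call the extension $\tilde f$. By (F3),
$$|E\tilde f|\,P(\mathcal N)=\big|E[(\tilde f-E\tilde f)1_{\mathcal N}]\big|\le Cm_0^{-1/2}.$$
A second use of (F3) gives $P(\mathcal N,\ |f|>C\sqrt{m_1/m_0})\le4e^{-4m_1}$.

*Uniformity.* Take a grid of mesh $1/n$ in $(\log\lambda,z)$, with at most $n^3$ points. At each point let $a$ range over the net of the unit sphere of $A^{-1/2}\mathcal E$. The real and imaginary parts of $(I+\Delta)^{-1}-I$ are symmetric. A union bound therefore shows that, with probability tending to one, the relative error in (C3) is at most $C\sqrt{m_1/m_0}$ for all $v$ at all grid points.

Moving from a grid point to a nearby $(\lambda,z)$ adds to $A$ a matrix $D$ with $\|A^{-1/2}DA^{-1/2}\|\le C\ell/n$. This changes each quadratic form by at most $C(\ell/n)v^{\mathrm T}A^{-1}v$. By (A.1), the total relative error is below $n^{-c_0}$. ∎

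### C.3 Proof of Lemma 3

Analytic continuation was used to bound a statistical modulus of continuity by, among others, Polyanskiy et al. (2017). We continue first in $z$ and then in $\lambda$. Fix $v\in\mathcal E\setminus\{0\}$. Write $F_j(\lambda,z)=F_{B_j}(v;\lambda,z)$ and $F_j(\lambda)=F_j(\lambda,0)$.

**Step 1: removing the damping.** Put $\Lambda=16C_1/(\gamma c_0)$ and $\lambda_0=\Lambda\eta$, and fix $\lambda\in[\lambda_0,\ell^5\eta]$. Omit the index $j$ for the moment. With $G=B^{\mathrm T}B$, define
$$Q=\operatorname{diag}\big(\sqrt{w_k}\,1_{k>m_0}\big),\quad S(z)=W^{-1}(W^{-z}-I),\quad H=G(G+\lambda I)^{-1},\quad M=QHQ .$$
Then $W^{-z}=I+QSQ$ and $Qv=0$, and $\|S\|\le2$ for $\operatorname{Re}z\ge-1$. Since $0\preceq H\preceq G/\lambda$, condition (C1) gives $\operatorname{tr}M\le C_1\ell/\Lambda$.

For real $z$ we have
$$G+\lambda W^z=W^z(I+QSQH)(G+\lambda I),\qquad (I+QSQH)^{-1}=I-Q(I+SM)^{-1}SQH .$$
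Put $b=Q(G+\lambda I)^{-1}v$, so that $QHv=-\lambda b$. It follows that
$$F(\lambda,z)=F(\lambda)+\lambda b^{\mathrm T}(I+SM)^{-1}Sb,\qquad\lambda|b|^2\le\|W\|F(\lambda).$$

Let $h(z)=\det(I+S(z)M)$, so that $h(0)=1$. Write $\sigma_i$ for singular values. For $\operatorname{Re}z\ge-1$, both $|h|$ and the norm of the adjugate of $I+SM$ are at most
$$\textstyle\prod_i\{1+\sigma_i(SM)\}\le e^{2\operatorname{tr}M}\le n^{2C_1/\Lambda}.$$
Thus $h(z)F(\lambda,z)$ extends to an entire function, bounded on this half-plane by $5\ell^4n^{2C_1/\Lambda}F(\lambda)$.

Consequently the entire function
$$\frac{h_1(z)h_2(z)\{F_1(\lambda,z)-F_2(\lambda,z)\}}{5\ell^4n^{4C_1/\Lambda}\{F_1(\lambda)+F_2(\lambda)\}}$$
is bounded by one on the half-plane. On $[1,2]$ it is bounded by $n^{-c_0}$, by (C3) and $F_j(\lambda,z)\le F_j(\lambda)$. Apply Lemma 7 at the point $0$. With $c_1=\gamma c_0/2$ and $n$ large, we obtain
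$$|F_1(\lambda)-F_2(\lambda)|\le n^{-c_1}\{F_1(\lambda)+F_2(\lambda)\},\qquad\lambda_0\le\lambda\le\ell^5\eta. \tag{C.2}$$

**Step 2: passing below the noise level.** Let $\lambda=\lambda_0x^2$ with $0<x\le1$. For $\operatorname{Re}\zeta>x/2$ and $y\ge0$, the three numbers $|\zeta|$ and $|\zeta\pm\mathrm iy|$ are at least $x/2$, and two of them are at least $y/2$. Hence
$$|\zeta|\,|\zeta^2+y^2|\ge x(x^2+y^2)/16 .$$
By the spectral theorem, $F_j(\lambda_0\zeta^2)$ is a nonnegative combination of functions $1/(\zeta^2+y^2)$. Therefore
$$f(\zeta)=\frac{x\{F_1(\lambda_0\zeta^2)-F_2(\lambda_0\zeta^2)\}}{16\zeta\{F_1(\lambda)+F_2(\lambda)\}}$$
is holomorphic and bounded by one on $\operatorname{Re}\zeta>x/2$. By (C.2) and the monotonicity of $F_j$, it is bounded by $n^{-c_1}$ on $[1,2]$. Lemma 7 gives $|f(x)|\le e^{-c\ell x}$.

Now $x^2e^{-c\ell x}\le C/\ell^2$. Combining this with (C.2), for all $0<\lambda\le\ell^5\eta$,
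$$|F_1(\lambda)-F_2(\lambda)|\le\varepsilon_\lambda\{F_1(\lambda)+F_2(\lambda)\},\qquad\text{where }\lambda\varepsilon_\lambda\le C\eta/\ell^2. \tag{C.3}$$

**Step 3: returning to distances.** Write $d_j=d_{B_j}(v)$ and assume $d_2>0$. Let $e$ be the unit vector along the optimal residual for $B_2$. Put $a_j=|B_je|$ and $\lambda=d_2a_2+d_2^2/2$. Lemma 6 gives
$$e^{\mathrm T}v=d_2+a_2,\qquad\lambda F_2(\lambda)\ge\lambda+d_2^2/2 .$$

Suppose first that $\lambda\le\ell^5\eta$. If $\varepsilon_\lambda\le\frac12$, then $F_1(\lambda)\ge(1-2\varepsilon_\lambda)F_2(\lambda)$. Since $d_2^2/2\le\lambda$,
$$d_1^2\ge\lambda F_1(\lambda)-\lambda\ge d_2^2/2-4\lambda\varepsilon_\lambda .$$
If $\varepsilon_\lambda>\frac12$, the last expression is negative and is again at most $d_1^2$. The lemma follows from (C.3).

Suppose next that $\lambda>\ell^5\eta$. We may assume $d_1<d_2/2$. From $d_1\ge e^{\mathrm T}v-a_1$ we get $a_1>a_2+d_2/2=\lambda/d_2$. Condition (C2) for both matrices gives
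$$d_2/2<a_1-a_2\le10\sqrt m+\frac{2C_1\ell^4\eta}{a_1+a_2}\le10\sqrt m+\frac{2C_1d_2}{\ell}.$$
Thus $d_2\le40\sqrt m\le\sqrt\eta/\ell$ for large $n$, by (A.1). ∎

### C.4 Proof of Lemma 4

The argument is of the type used for ordered smoothers (Kneip, 1994). Use the notation of Lemma 6 for $\check B$. The expression maximized in $\tau^{-2}T_n^G$ is
$$\hat\psi(\lambda)=\psi(\lambda)+\nu(\xi_1+\xi_2)^{\mathrm T}R_\lambda+\nu^2\lambda\,\xi_1^{\mathrm T}(G+\lambda I)^{-1}\xi_2 .$$

For any fixed $v\in\mathbb R^m$,
$$E\sup_h\{\xi_1^{\mathrm T}h(G)v\}^2\le4|v|^2, \tag{C.4}$$
where $h$ ranges over nonincreasing functions from $[0,\infty)$ to $[0,1]$. Indeed, $h(G)v$ is a convex combination of zero and the partial sums of $v$ in the ordered eigenbasis of $G$. For a standard Gaussian vector on $\mathbb R^m$, (C.4) is then Doob's inequality. The vector $\xi_1$ is a conditional expectation of such a vector, so Jensen's inequality applies.

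Conditioning on $\xi_2$ in (C.4) shows that the last term of $\hat\psi$ has absolute value at most $C\nu^2\sqrt{m_1}$ for all $\lambda$, with probability at least $1-\alpha/2$.

For $\lambda\le\mu$ we have $R_\lambda=h(G)R_\mu$ with $h(y)=\lambda(y+\mu)/\{\mu(y+\lambda)\}$, which is admissible in (C.4). By monotone convergence,
$$E\sup_{\lambda:|R_\lambda|\le a}\{(\xi_1+\xi_2)^{\mathrm T}R_\lambda\}^2\le8a^2 .$$
Take $a=2^jt\nu$ for $j\ge0$. The probability that $\nu|(\xi_1+\xi_2)^{\mathrm T}R_\lambda|>a^2/16$ for some $\lambda$ with $|R_\lambda|\le a$ is at most $C/(4^jt^2)$. For a large constant $t$ these probabilities sum to at most $\alpha/2$. Outside these events, for every $\lambda$,
$$\nu|(\xi_1+\xi_2)^{\mathrm T}R_\lambda|\le|R_\lambda|^2/4+C\nu^2.$$

Lemma 6 gives $|R_\lambda|^2\le2d^2+2|R_\lambda-R_*|^2\le4d^2-2\psi(\lambda)$. Hence $|\hat\psi-\psi|\le d^2-\psi/2+C\nu^2\sqrt{m_1}$ for all $\lambda$. Both inequalities follow because $\sup\psi=d^2$. ∎

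### C.5 Proofs of Theorem 2.1 and Remark 1

Apply Lemmas 1, 2 and 4 with $\alpha/3$. Apply Lemma 3 to $B$ and $\check B$ in both orders. By (A.2), with probability at least $1-\alpha$,
$$c\,d^2(X)-C\rho_n^2\le T_n^G\le C\,d^2(X)+C\rho_n^2 .$$
The theorem follows on choosing $C_2$ and then $C_3$ large.

For the remark, put $M=\hat B^{\mathrm T}\hat B-pI$. By (F3), with probability tending to one, the premise of (B.1) holds for all unit $v$ with $y=v^{\mathrm T}Mv$, $b=|Bv|$ and $\varepsilon=C(pm)^{1/4}$. Then $M\preceq M_+\preceq M+2\varepsilon^2I$, and so $\big||\check Bv|-|Bv|\big|\le C\varepsilon$. Since $d_B(u)=\sup_{|v|\le1}(v^{\mathrm T}u-|Bv|)$, this gives
$$\tau|d_{\check B}(u)-d_B(u)|\le C\tau\varepsilon\asymp\ell^{3/2}r_{n,p}.$$
This bound replaces Lemmas 2 and 3. ∎

## D The results in Section 3

### D.1 Proof of Lemma 5

We define one joint law for the signal and the observation and condition it in both directions. The idea is related to quiet planting (Krzakala and Zdeborová, 2009).

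**Step 1: the joint law.** Put $\eta=\sqrt{qm}$ and $J=\lceil\log m\rceil$. For $0\le k\le2J$ let
$$\phi_k=\frac{k\pi}{4J},\qquad x_k=\frac{\sin^2\phi_k}{100},\qquad b_k=\frac{x_k\eta}{q}.$$
For $y\in\mathbb R^{q\times m}$ put $S(y)=(y^{\mathrm T}y-qI)/\eta$, and let
$$\mathcal G=\{y:\ \|S(y)\|\le4,\ \ \max_j|y_{j\cdot}|^2\le4m\}.$$
Draw $y$, $g_1,\dots,g_{2J}\in\mathbb R^q$ and $v_0,\dots,v_{2J}\in\mathbb R^m$ from the density proportional to
$$1_{\mathcal G}(y)\exp\Big\{-\frac{\|y\|_F^2}2+\sum_{k\ge1}\Big(g_k^{\mathrm T}yv_k-\frac{|g_k|^2}{2b_k}\Big)-\sum_{k\ge0}\frac{m+qb_k}2|v_k|^2\Big\},$$
and set $B=\sum_{k\ge1}g_kv_k^{\mathrm T}$.

Completing squares shows that, given $y$,
$$v_k\sim N\big(0,\ m^{-1}(I-x_kS)^{-1}\big),\qquad g_k=b_kyv_k+\sqrt{b_k}\,\zeta_k, \tag{D.1}$$
where the $\zeta_k$ are standard Gaussian and all the $v_k,\zeta_k$ are independent. Since $\|x_kS\|\le1/25$ on the compact set $\mathcal G$, the density is integrable.

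Given all the $g_k$ and $v_k$, the matrix $y$ has the law of $B+Z$ conditioned to lie in $\mathcal G$. Therefore
$$\mathrm{TV}\big\{(y,g,v),\ (B+Z,g,v)\big\}=P(B+Z\notin\mathcal G). \tag{D.2}$$

**Step 2: the conditioning is negligible.** The bounds in this step hold with probability tending to one. Those derived from (D.1) are uniform in $y\in\mathcal G$.

Let $V$ have columns $v_0,\dots,v_{2J}$. Given $y$, the entries of $V^{\mathrm T}V$ have variance $O(1/m)$, and its mean is diagonal with entries in $[25/26,25/24]$. Since $J^2/m\to0$, its eigenvalues lie in $[\frac12,2]$.

Let $U$ have columns $g_k/\sqrt{x_k\eta}=\zeta_k/\sqrt q+\sqrt{b_k/q}\;yv_k$ for $k\ge1$. We have $\|y\|^2\le5q$ and $\max_kb_k\to0$. By (F3), the eigenvalues of $U^{\mathrm T}U$ also lie in $[\frac12,2]$. Hence $\|B\|^2\le\eta/25$.

Given $y$, for each $j$ the variables $g_{kj}$ are independent centred normals with variances at most $b_k+5b_k^2\le\sqrt{m/q}$. A chi-square tail bound and a union bound over $j$ give
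$$\max_j|B_{j\cdot}|^2\le2\max_j\sum_kg_{kj}^2\le C\sqrt{m/q}\,\log m .$$

By (F3), we have $\|Z^{\mathrm T}Z-qI\|\le3\eta$ and $\|B^{\mathrm T}Z\|\le3\sqrt m\|B\|=o(\eta)$. Also $\max_j|Z_{j\cdot}|^2\le2m$, because $\log q=o(m)$. Thus $B+Z\in\mathcal G$, and (D.2) tends to zero.

**Step 3: matching moments.** Let $a_k=\{\sin(J\phi_k)/(J\sin\phi_k)\}^2$, halved for $k=0$ and $k=2J$, so that $a_0=\frac12$. Since $\sin\phi_k\ge k/(2J)$, we have $a_k\le\min(1,4/k^2)$.

The Fejér kernel defining $a_k$ is a cosine polynomial of degree $J-1$ in $2\phi$, and $\sin^{2l}\phi$ is one of degree $l$. With end terms halved, $\sum_k(-1)^k\cos(2j\phi_k)=0$ for $0\le j<2J$. Hence
$$\textstyle\sum_k(-1)^ka_kx_k^l=0,\qquad0\le l\le J. \tag{D.3}$$

Put $\beta=\sqrt\eta/(40J)\asymp\omega$ and
$$u_0=\beta\sum_{k\text{ odd}}\sqrt{a_k}\,v_k,\qquad u_1=\beta\sum_{k\text{ even}}\sqrt{a_k}\,v_k .$$
Given $y$, the vector $u_i$ is $N(0,\beta^2\Sigma_i/m)$, where $\Sigma_i$ is the sum of $a_k(I-x_kS)^{-1}$ over the corresponding indices. Expanding in powers of $S$ and using (D.3) gives
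$$\|\Sigma_1-\Sigma_0\|_F\le C\sqrt m\,25^{-J}\to0 .$$
Since $\Sigma_1\succeq I/2$, the Kullback–Leibler divergence between the two conditional laws tends to zero uniformly in $y$. Together with (D.2), this proves part 1.

**Step 4: the distances.** The equation $B^{\mathrm T}\theta=u_0$ holds if $(U^{\mathrm T}\theta)_k=\beta\sqrt{a_k/(x_k\eta)}$ for odd $k$ and $(U^{\mathrm T}\theta)_k=0$ for even $k$. We have $x_k\ge k^2/(400J^2)$, so the shortest solution satisfies
$$|\theta|^2\le2\beta^2\,\frac{400J^2}\eta\sum_{k\ge1}k^{-2}=\frac{\pi^2}{12}<1 .$$
Thus $d_B(u_0)=0$.

The rows of $B$ lie in the span of $v_1,\dots,v_{2J}$. Since $V^{\mathrm T}V\succeq I/2$, the distance of $u_1$ from this span is at least $\beta\sqrt{a_0/2}=\beta/2$. Finally, $|u_i|^2\le2\beta^2\sum_ka_k\le C\beta^2$. ∎

### D.2 Proofs of Theorem 3.1 and Corollary 3.1

We first note a reduction. Suppose that a curve lies in a known subspace of $V_k$ with $k\le n^{1-c}$. Suppose also that its orthonormal coefficients are given with independent $N(0,\varepsilon^2)$ errors, where $\varepsilon^2\le\sigma^2/(2\kappa n)$. Evaluate the noisy curve at the design points. On the event of (F2), the errors have covariance at most $\sigma^2I$, and adding Gaussian noise reproduces the regression data. Up to $o(1)$, it therefore suffices to prove lower bounds for such coefficient data.

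**Case 1: $r_{n,p}<r_n$.** This is the classical argument. Take $X_j=0$ for $j\ge2$. Compare $X_1=0$ with
$$X_1=\delta m_1^{-s-1/2}\sum_{m_1<k\le2m_1}\pm\varphi_k,$$
where the signs are independent and fair. For a small constant $\delta$, (A2) holds. By (F1), $d(X)\ge\|X_1'\|-\|X_1\|\ge c\delta r_n$. With $\varepsilon^2=\sigma^2/(2\kappa n)$, the chi-square divergence is
$$\cosh^{m_1}\big(\delta^2m_1^{-2s-1}/\varepsilon^2\big)-1\le e^{C\delta^4}-1,$$
which is as small as required when $\delta$ is small.

**Case 2: $r_{n,p}\ge r_n$.** Let $\bar p$ be the least integer with $r_{n,\bar p}\ge1$. If $p>\bar p$, set the components beyond $\bar p$ to zero and replace $p$ by $\bar p$. We may thus assume (2.1) and $r_{n,p}\le2$. By (A.1), Lemma 5 applies with $q=p-1$ and with $m_0$ in place of $m$.

Choose an orthonormal basis $f_1=1,f_2,\dots,f_{m_0}$ of the orthogonal complement of $t-\frac12$ in $V_{m_0+1}$. Choose measurably an orthogonal matrix $O_u$ with $O_uu=(|u|,0,\dots,0)^{\mathrm T}$. Put $\varepsilon=\delta/\sqrt n$ for a small constant $\delta$. For $u=u_0$ or $u=u_1$, define
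$$X_1(t)=\varepsilon|u|\,(t-\tfrac12),\qquad X_{j+1}=\varepsilon\sum_k(BO_u^{\mathrm T})_{jk}f_k\quad(1\le j\le q).$$
Then $X_1'=\varepsilon|u|f_1$, and $X_1$ is orthogonal to every $f_k$. Hence $d(X)=\varepsilon d_B(u)$.

On the event in part 2 of Lemma 5, this distance is zero for $u_0$ and at least $c\delta r_{n,p}$ for $u_1$. On the same event, (F1) and (A.2) give
$$\|X_1\|_{H^s}\le C\delta r_{n,p}\le C\delta,\qquad\|X_{j+1}\|_{H^s}^2\le C\delta^2n^{-1}m_0^{2s}\,\ell\sqrt{m_0/p}\le C\delta^2 .$$
So (A2) holds when $\delta$ is small.

The pair $(B+Z,u)$ determines $X_1$ exactly. It also determines $\varepsilon(B+Z)O_u^{\mathrm T}$. Given $(B,u)$, this matrix consists of the coefficients of $X_2,\dots,X_p$ with independent $N(0,\varepsilon^2)$ errors. By part 1 of Lemma 5 and the reduction, the two mixture laws of the data and $X_1$ are at total variation distance $o(1)$. Each prior gives its hypothesis probability $1-o(1)$. The sum of the maximal errors of any test is therefore at least $1-o(1)$.

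The corollary follows from Theorems 2.1 and 3.1, the bound $d(X)\le\|X_1'\|\le CL$, and the identities
$$\Big(\frac{r_{n,p}}{r_n}\Big)^{8s+2}=\frac{p^{2s+1}}{n^4\ell^{8s+3}},\qquad r_{n,p}^{8s+2}=\frac{p^{2s+1}}{n^{4s}\ell^{8s+3}}.\qquad∎$$

### D.3 Proof of Theorem 3.2

Keep $X_1=\delta(t-\frac12)$, and let $X_2,\dots,X_p$ be the constants $\pm\delta/\sqrt{p-1}$ with independent fair signs. Each such trajectory satisfies (A2) when $\delta\le c(s,L)$. It also satisfies (1.1), with $\theta_1=0$ and $\theta_j=X_j/\delta$ for $j\ge2$.

The chi-square divergence of this null mixture from the law under $X^\delta$ is
$$\cosh^{p-1}\Big\{\frac{n\delta^2}{\sigma^2(p-1)}\Big\}-1 .$$
Now use $\cosh x\le e^{x^2/2}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

## E The results in Section 4

### E.1 Proof of Theorem 4.1

In the range of part 1 we have $pm^{-2s}\le m/n$, $m\le2\sqrt p$ and $m\le n^{1-c}$. The construction of $\hat B$ and the first bound in (C.1) remain valid. Hence
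$$\|\hat X_1-X_1\|+\Big(\sum_j\|\tilde X_j-X_j\|^2\Big)^{1/2}=O_P(p^{1/4}n^{-1/2}).$$
Since $\|\mathcal I\|_F\le1$, convex duality gives
$$d_I(X)=\sup_{\|e\|\le1}\big\{\langle e,\hat X_1^c\rangle-\tau|B\Phi e|\big\}+O_P(p^{1/4}n^{-1/2}).$$

Let $\Pi$ project on the column space of $B$. For $\|e\|\le1$,
$$\big||\hat B\Phi e|^2-p|\Phi e|^2-|B\Phi e|^2\big|\le2|B\Phi e|\,\|\Pi Z\|+\|\Phi^*(Z^{\mathrm T}Z-pI)\Phi\|_F .$$
By (F3), $\|\Pi Z\|=O_P(\sqrt m)=O_P(p^{1/4})$. The last term has second moment at most $2p\|\Phi\|_F^4\le2p$. Thus (B.1) applies with $\varepsilon=O_P(p^{1/4})$, uniformly in $e$ and $X$. This proves the bound on $T_n^I-d_I(X)$. Rejecting when $T_n^I>Cp^{1/4}n^{-1/2}$ gives the upper bound on the rate.

For the lower bound, $X_1^\delta$ is odd about $\frac12$ and $\mathcal IX_1^\delta$ is even. Hence $d_I(X^\delta)=\delta/\sqrt{12}$. Theorem 3.2 with $\delta=c\min(1,p^{1/4}n^{-1/2})$ completes part 1. It also shows that $p=o(n^2)$ is necessary in part 2.

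For sufficiency, pad the system, if needed, to dimension $\lceil n^{2/(2s-1)}\rceil=o(n^2)$ and apply part 1. ∎
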